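\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rtr}{\textup{Reg}_T^{\textup{Tracking}}}
\newcommand{\Res}{\textup{Reg}_T^{\textup{Estimation}}}

\title{\LARGE\bf Online Stochastic Convex Optimization under Wasserstein Drift:\\ Optimal Dynamic Regret and a Threshold at H\"older Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shames and Farokhi bounded the dynamic regret of an online proximal-gradient method for smooth, strongly convex losses whose data distribution drifts in Wasserstein distance. They require the gradient to be Lipschitz in the data. We require only that it be $\beta$-H\"older, and we determine the optimal regret over $T$ rounds with total Wasserstein variation $W_T$. It is of order $T^{1/3}W_T^{2/3}$ for every $\beta>1/3$, as in the Lipschitz case, and of order $T^{1-2\beta}W_T^{2\beta}$ for $\beta<1/3$. One proximal-gradient scheme attains both rates without logarithmic factors or dependence on the dimensions. It does not know $W_T$, and it needs neither a bounded domain nor bounded gradients. The scheme averages coarse parts of the gradient over long windows and fine parts over short ones. We also prove that every method that sees the data only through the sampled loss functions has worst-case regret at least of order $T^{1/(2\beta+1)}W_T^{2\beta/(2\beta+1)}$. Stochastic gradient, sliding-window and online convex optimization methods are therefore polynomially suboptimal for every $\beta<1$.
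\end{abstract}

\section{Introduction}
This paper concerns the sequence of problems
\[
\min_{x\in\R^{n_x}}\ \E^{w\sim\PP_t}\{f(x,w)\}+h(x),\qquad t=1,\dots,T,
\]
where the loss $f$ is known and $h$ is a convex regularizer, penalty or constraint. The distribution $\PP_t$ is revealed only through $m$ samples. The amount of change is measured by $W_T=\sum_{t<T}\W(\PP_t,\PP_{t+1})$, where $\W$ is the Wasserstein distance.

Shames and Farokhi~\cite{SF} assume that $\nabla_xf(x,w)$ is Lipschitz in $w$. They use this to turn the drift of $\PP_t$ into a drift of the minimizer, which is then tracked. The assumption fails for losses as ordinary as kernel regression with the Laplace kernel. Suppose instead that the gradient is $\beta$-H\"older in $w$ and that the drift per round is $\rho$. An average over $q$ rounds then has variance $1/q$ and squared bias up to $(q\rho)^{2\beta}$. This suggests a regret of $\rho^{2\beta/(2\beta+1)}$ per round.

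We show that one can do much better. With the problem constants fixed and $1\lesssim W_T\lesssim T$, the minimax dynamic regret is of order
\begin{equation}\label{eq:rates}
T^{1/3}W_T^{2/3}\quad\text{if }\beta>1/3,\qquad\qquad T^{1-2\beta}W_T^{2\beta}\quad\text{if }\beta<1/3 .
\end{equation}
At $\beta=1/3$, a dimension-free bound must carry an additional logarithmic factor. The upper bound is Theorem~\ref{thm:regret} and the lower bounds are Theorem~\ref{thm:lower}. The latter also shows that the rate $\rho^{2\beta/(2\beta+1)}$ cannot be beaten by a method that ignores where the samples lie in the data space. For example, when $\beta=1/2$ and $W_T=1$, such methods incur regret of order at least $T^{1/2}$, whereas ours incurs $T^{1/3}$.

The following calculation motivates the construction. The part of a $\beta$-H\"older function that varies at spatial scale $r$ has size $r^\beta$ and Lipschitz constant $r^{\beta-1}$. Averaging this part alone over $q$ rounds gives an error $r^\beta q^{-1/2}+r^{\beta-1}q\rho$. For $q=(r/\rho)^{2/3}$ the error is of order $r^{\beta-1/3}\rho^{1/3}$. These errors are summable over geometrically decreasing scales exactly when $\beta>1/3$.

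\section{Related Work}
The regret bounds of \cite[Theorems 2 and 3]{SF} are linear in the path length $V_T$ of the minimizers and in the accumulated gradient error. That error is bounded in each round by a quantity of order at least $n_xm^{-1/\max\{2,n_w\}}$, where $n_w$ is the dimension of $w$. The resulting guarantee is linear in $T$ even without drift. Pun, Farokhi and Shames~\cite{PFS} extend the model to the Polyak--\L{}ojasiewicz condition.

Sharper rates for strongly convex losses are known under other measures of change. Besbes, Gur and Zeevi~\cite{BGZ} obtain the square root of the product of $T$ and the sup-norm variation of the objectives. Cutler, Drusvyatskiy and Harchaoui~\cite{CDH} analyze the proximal stochastic gradient method with a tuned step size. Their result gives $\rho^{2/3}$ per round when $\beta=1$, so the exponent in~\eqref{eq:rates} is not new in that case. Regret $\widetilde O(T^{1/3}V_T^{2/3})$ without knowledge of $V_T$ is due to Baby and Wang~\cite{BW} and, in a statistical setting, to Huang and Wang~\cite{HW}. Recent versions are \cite{WYY,WZZ}; the bound of~\cite{WYY} is dimension-free, assumes bounded gradients and has a factor $\log^{4/3}T$. Matching bounds under squared path variation appear in \cite{SMW,Kho}. Path-length bounds remain preferable when the minimizers happen to move much less than the distributions. In our setting, however, $V_T$ can be of order $T\rho^\beta$. Moreover, all the algorithms mentioned so far use a sample $w$ only through the function $f(\cdot,w)$. By Theorem~\ref{thm:lower}(c), no tuning or improved analysis of them can give~\eqref{eq:rates} for any $\beta<1$.

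Wasserstein drift has also been studied for resource allocation~\cite{JLZ} and for distributionally robust optimization. In the latter setting, Keehan, Anderson and Wiesemann~\cite{KAW} optimize a single set of weights on past samples. We use different weights at different spatial scales.

Several of our tools are borrowed. Telescoping over resolutions is the idea of multilevel Monte Carlo~\cite{Giles}. Evaluating gradients at older iterates comes from variance reduction~\cite{JZ} and its nested form~\cite{ZXG}. The rule that combines depths is a variant of Lepski's method for spatial adaptation~\cite{LMS,GN}. Algorithms are combined by log-barrier mirror descent, as in~\cite{ALNS}. The lower bounds use the standard two-point method~\cite{Tsy}.

\section{Wasserstein Distance}
All vector norms are Euclidean. Let $\Xi\subseteq\R^{n_w}$ be closed. For distributions $\PP,\mathbb Q$ on $\Xi$ with finite first moments, $\W(\PP,\mathbb Q)$ is the infimum of $\E\|w-w'\|$ over all couplings of $w\sim\PP$ and $w'\sim\mathbb Q$. It is a metric. We write $\PP[\phi]=\int\phi\,\mathrm d\PP$, also for signed measures. If a vector-valued function $\phi$ satisfies $\|\phi(w)-\phi(w')\|\le L\|w-w'\|^a$ with $0<a\le1$, then Jensen's inequality, applied to any coupling, gives
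\begin{equation}\label{eq:holder}
\|\PP[\phi]-\mathbb Q[\phi]\|\le L\,\W(\PP,\mathbb Q)^a .
\end{equation}

\section{Online Stochastic Optimization}
Let $T\ge2$, and let $\PP_1,\dots,\PP_T$ be a fixed, unknown sequence of such distributions. Round $t$ provides $m$ samples from $\PP_t$, and all samples are independent. Let $h$ be closed, proper and convex, with domain $\X$. Put
\[
g=\nabla_xf,\qquad F_t(x)=\PP_t[f(x,\cdot)],\qquad \Phi_t=F_t+h,\qquad x_t^*=\argmin_x\Phi_t(x).
\]

\begin{assumption}\label{ass}
There are $\beta\in(0,1]$ and $L_x,L_w,\sigma,s>0$ such that, for all $t$, all $x\in\X$ and all $w,w'\in\Xi$:
\begin{itemize}
\item[(a)] $g(\cdot,w)$ is $L_x$-Lipschitz on $\R^{n_x}$, $F_t$ is finite, and $\nabla F_t(x)=\PP_t[g(x,\cdot)]$;
\item[(b)] $F_t$ is $\sigma$-strongly convex;
\item[(c)] $\|g(x,w)-g(x,w')\|\le L_w\|w-w'\|^\beta$;
\item[(d)] $\E^{w\sim\PP_t}\|g(x,w)-\nabla F_t(x)\|^8\le s^8$;
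\item[(e)] $L_w\W(\PP_t,\PP_{t+1})^\beta\le s$.
\end{itemize}
\end{assumption}

The assumptions of~\cite{SF}, with their exponential moment bounded uniformly in time, imply Assumption~\ref{ass} with $\beta=1$. Their coordinatewise Lipschitz constant is multiplied by $\sqrt{n_x}$, and their bound on the one-step drift gives (e) after enlarging $s$ if necessary.

The decision $x_t\in\X$ may depend on the samples of rounds $1,\dots,t-1$. As in \cite[Theorem 3]{SF}, we consider two regrets:
\[
\Rtr=\sum_{t=1}^T\E[\Phi_t(x_t)-\Phi_t(x_t^*)],\qquad
\Res=\sum_{t=1}^T\E[\Phi_t(x_{t+1})-\Phi_t(x_t^*)].
\]
Let $e_t=\|x_t-x_t^*\|$ and $\bar e_t=\|x_{t+1}-x_t^*\|$ be the tracking and estimation errors. By strong convexity the two regrets are at least $\frac\sigma2\sum_t\E e_t^2$ and $\frac\sigma2\sum_t\E\bar e_t^2$, respectively. Our method starts from a deterministic $x_1\in\X$. Define
\[
\kappa=\frac{L_x}{\sigma},\qquad \Gamma=\Phi_1(x_1)-\Phi_1(x_1^*),\qquad
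\rho_t=\Big(\frac{L_w}{s}\Big)^{1/\beta}\W(\PP_t,\PP_{t+1}),\qquad
\bar\rho=\frac1T\sum_{t<T}\rho_t .
\]
Thus $\rho_t\le1$, and $\bar\rho$ is proportional to $W_T/T$. The letters $c,C$ denote positive universal constants, and $C_\beta$ depends on $\beta$ only. Their values may change from line to line.

Measure $w$ in units of $(s/L_w)^{1/\beta}$, $x$ in units of $s/\sigma$, and costs in units of $s^2/\sigma$. Then
\[
\sigma=s=L_w=1,\qquad L_x=\kappa,\qquad \rho_t=\W(\PP_t,\PP_{t+1}).
\]
We use these units in the algorithm, the lemmas, Theorem~\ref{thm:grad} and the appendices.

\begin{lemma}\label{lem:drift}
For all $t,j$ we have $\|x_t^*-x_j^*\|\le\W(\PP_t,\PP_j)^\beta$. Moreover, every sequence of decisions starting from $x_1$ satisfies $\Rtr\le\Gamma+2\Res+\sum_{t<T}\rho_t^{2\beta}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

\begin{lemma}\label{lem:smooth}
For each $r>0$ there is a measurable $g_r:\X\times\Xi\to\R^{n_x}$ such that $g_r(x,\cdot)$ is $r^{\beta-1}$-Lipschitz and $\|g_r(x,w)-g(x,w)\|\le3r^\beta$ for all $x,w$.
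\end{lemma}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

The functions $g_r$ are built from the known loss and do not depend on the distributions. We use them to approximate $\nabla F_t(x_t)$. Fix an integer $K\ge0$ and a power of four $n\ge4$. In round $t$, let $I=\lfloor\log_4t\rfloor$. For $0\le i\le I$, let $\widehat\PP_{t,i}$ be the empirical distribution of the samples from the window of rounds $t-4^i+1,\dots,t$. Associate with this window the earlier decision $z_i=x_{t_i}$, where
\[
t_0=t,\qquad t_i=\max\big\{1,\ t+1-\max\{4^i,n\}\big\}\quad(i\ge1).
\]
The points $z_i,z_{i+1},\dots$ are determined before the samples of window $i$ are drawn. For $0\le k\le K$, the approximation of depth $k$ is
\begin{equation}\label{eq:depth}
\eta_t^k=\widehat\PP_{t,0}[g(x_t,\cdot)]+\sum_{i=1}^{\min\{k,I\}}\big(\widehat\PP_{t,i}-\widehat\PP_{t,i-1}\big)\big[g_{8^{i-k}}(z_i,\cdot)\big].
\end{equation}
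Each time the window grows by a factor of four, the spatial scale grows by a factor of eight.

To describe the error of~\eqref{eq:depth}, let $\overline\PP_{t,i}$ be the average of the true distributions in window $i$, and let $D_i=\widehat\PP_{t,i}-\overline\PP_{t,i}$. Put
\begin{gather}
\gamma=\min\{\beta,1/3\},\qquad A=1+\min\Big\{K,\ \frac1{1-8^{-|\beta-1/3|}}\Big\},\qquad
M_t=\max_{1\le l<t}\frac1l\sum_{j=t-l}^{t-1}\rho_j,\notag\\
B_t=\sum_{i=0}^{I-1}D_i\big[g(z_i,\cdot)-g(z_{i+1},\cdot)\big]+D_I[g(z_I,\cdot)],\label{eq:B}
\end{gather}
with $1/0=\infty$ and $M_1=0$. For a random vector $Y$, write $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$.

\begin{lemma}\label{lem:depth}
For $0\le k\le K$ we have $\eta_t^k=\nabla F_t(x_t)+B_t+N_t^k+b_t^k$, where $b_t^0=0$ and
\[
\|N_t^k\|_{L^8}\le\frac{CA\,8^{-\gamma k}}{\sqrt m},\qquad \|b_t^k\|\le A\,8^{-\gamma k}\,8^kM_t .
\]
\end{lemma}

\begin{proof}
Let $d_i=g_{8^{i-k}}(z_i,\cdot)-g(z_i,\cdot)$ for $i\le k$, and $d_i=-g(z_i,\cdot)$ for $i>k$. Set
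\[
N_t^k=\sum_{i=1}^I(D_i-D_{i-1})[d_i],\qquad
b_t^k=\sum_{i=1}^{\min\{k,I\}}\big(\overline\PP_{t,i}-\overline\PP_{t,i-1}\big)\big[g_{8^{i-k}}(z_i,\cdot)\big].
\]
Summation by parts gives $B_t=D_0[g(x_t,\cdot)]+\sum_{i=1}^I(D_i-D_{i-1})[g(z_i,\cdot)]$, and the decomposition follows.

Both bounds involve the sum $u_k=\sum_{i\ge1}2^{-i}8^{-\beta(k-i)_+}$. It satisfies
\[
8^{\gamma k}u_k=\sum_{i=1}^k8^{(\gamma-1/3)i}\,8^{(\gamma-\beta)(k-i)}+8^{(\gamma-1/3)k}\le A,
\]
because one of $\gamma-1/3$ and $\gamma-\beta$ is zero and the other is $-|\beta-1/3|$.

For independent centered random vectors in a Hilbert space,
$\|\sum_jY_j\|_{L^8}\le C(\sum_j\|Y_j\|_{L^8}^2)^{1/2}$. This is the Marcinkiewicz--Zygmund inequality, a consequence of symmetrization and the Kahane--Khintchine inequality~\cite{LT}. Condition on the rounds before window $i$, which fixes $d_i$. Then $D_i[d_i]$ and $D_{i-1}[d_i]$ are averages of at least $m4^{i-1}$ independent centered vectors. Each vector has $L^8$ norm at most $6\cdot8^{-\beta(k-i)_+}$, by Lemma~\ref{lem:smooth} if $i\le k$ and by Assumption~\ref{ass}(d) if $i>k$. Summing over $i$ gives $\|N_t^k\|_{L^8}\le Cu_k/\sqrt m$.

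Any two distributions in window $i$ are within Wasserstein distance $4^iM_t$. By Lemma~\ref{lem:smooth} and~\eqref{eq:holder} with $a=1$,
\[
\|b_t^k\|\le\sum_{i=1}^k8^{(i-k)(\beta-1)}4^iM_t\le 8^kM_tu_k.\qedhere
\]
\end{proof}

The best depth depends on the unknown local drift $M_t$. Since $B_t$ is the same at every depth, the approximations can be compared with one another. Let
\[
\tau_k=\frac{A}{\sqrt m}\,8^{-\gamma k}\,8^{(K-k)/8},
\]
and let $\mathcal B_k$ be the closed ball with center $\eta_t^k$ and radius $2\tau_k$. With $\Pi$ denoting Euclidean projection, the gradient approximation $\eta_t$ is defined by
\begin{equation}\label{eq:eta}
y_K=\eta_t^K,\qquad y_k=\Pi_{\mathcal B_k}(y_{k+1})\quad(k=K-1,\dots,0),\qquad \eta_t=y_0 .
\end{equation}
Call $K$ \emph{admissible} if $K=0$ or $8^K\sqrt m\,\bar\rho\le1$. Put $\Delta_K=T\tau_K^2$ if $K$ is admissible, and $\Delta_K=T\tau_0^2$ otherwise.

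\begin{theorem}\label{thm:grad}
Let $\beta'=\min\{\beta,2/5\}$, and suppose that $\mathcal E=\sum_{t=1}^T\E e_t^2$ is finite. Then $\eta_t-\nabla F_t(x_t)=\xi_t+\zeta_t$, where $\xi_t$ has mean zero given rounds $1,\dots,t-1$, and
\[
\sum_{t=1}^T\E\Big[\|\zeta_t\|^2+\frac{\|\xi_t\|^2}{n}\Big]\le
C\Big[\Delta_K+\frac{\log T}{m}+\frac{\kappa^2}{mn}\Big(\mathcal E+ne_1^2+T(n\bar\rho)^{2\beta'}\Big)\Big].
\]
\end{theorem}

\begin{proof}
Let $\xi_t$ be the term $i=0$ of the sum in~\eqref{eq:B}, with $\xi_t=0$ if $I=0$. It is conditionally centered. Put $\theta_t=\nabla F_t(x_t)+B_t$, so that $\zeta_t=(\eta_t-\theta_t)+(B_t-\xi_t)$.

\emph{Step 1: the projections.} Let $k_t$ be the largest $k\le K$ such that $k=0$ or $8^k\sqrt m\,M_t\le1$. For $k\le k_t$, Lemma~\ref{lem:depth} gives $\|b_t^k\|\le\tau_k$. Hence
\[
\operatorname{dist}(\theta_t,\mathcal B_k)\le(\|N_t^k\|-\tau_k)_+\le\|N_t^k\|^4/\tau_k^3,
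\qquad
\|\operatorname{dist}(\theta_t,\mathcal B_k)\|_{L^2}\le C\tau_K\,8^{(\gamma-3/8)(K-k)} .
\]
Projections are nonexpansive, so $\|y_k-\theta_t\|\le\|y_{k+1}-\theta_t\|+\operatorname{dist}(\theta_t,\mathcal B_k)$ for $k<K$. Since $y_k\in\mathcal B_k$, we also have $\|y_k-\theta_t\|\le4\tau_k+\operatorname{dist}(\theta_t,\mathcal B_k)$. Use the second inequality at $k=k_t$ and the first for $k<k_t$. Because $\gamma\le1/3<3/8$, we obtain
\[
\|\eta_t-\theta_t\|_{L^2}\le4\tau_{k_t}+C\tau_K\le C\tau_{k_t}.
\]

\emph{Step 2: small depths are rare.} We use the one-sided maximal inequality
\[
\#\{t\le T:M_t>\lambda\}\le T\bar\rho/\lambda\qquad(\lambda>0).
\]
To verify it, take the largest $t$ in this set and an $l$ with $\sum_{j=t-l}^{t-1}\rho_j>l\lambda$. Discard the rounds $t-l+1,\dots,t$ and repeat. The sums so obtained involve disjoint indices, so the lengths $l$ add up to at most $T\bar\rho/\lambda$.

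Suppose that $K$ is admissible and $0\le k<K$. If $k_t=k$, then $M_t>8^{-k-1}/\sqrt m$. This happens in at most $8^{k+1}\sqrt m\,T\bar\rho\le8^{k+1-K}T$ rounds. Since $2\gamma+1/4\le11/12$,
\[
\sum_t\tau_{k_t}^2\le T\tau_K^2\Big(1+8\sum_{k<K}8^{(2\gamma+1/4-1)(K-k)}\Big)\le CT\tau_K^2 .
\]
If $K$ is not admissible, use $\tau_{k_t}\le\tau_0$. In both cases $\sum_t\E\|\eta_t-\theta_t\|^2\le C\Delta_K$.

\emph{Step 3: the common term.} Let $B_{t,i}$ be the $i$th term of the sum in~\eqref{eq:B}, and set it to zero if $i\ge I$. Conditioning on the rounds before window $i$ and using Assumption~\ref{ass}(a),(d) gives
\[
\E\|B_{t,i}\|^2\le\frac1{m4^i}\,\E\min\{2,\kappa\|z_i-z_{i+1}\|\}^2 .
\]
Let $\omega_{t,i}=\sum_{j=t_{i+1}}^{t-1}\rho_j$. By Lemma~\ref{lem:drift}, the minimum is at most $\kappa(e_{t_i}+e_{t_{i+1}})+2\kappa\,\omega_{t,i}^{\beta'}$. Each $\rho_j$ appears in $\omega_{t,i}$ for at most $\max\{4^{i+1},n\}$ values of $t$. Concavity therefore gives
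\[
\sum_t\omega_{t,i}^{2\beta'}\le T\big(\max\{4^{i+1},n\}\,\bar\rho\big)^{2\beta'}.
\]
For $i=0$ we have $\sum_t\E e_{t_1}^2\le\mathcal E+ne_1^2$, so
\[
\sum_t\E\|\xi_t\|^2\le\frac{C\kappa^2}{m}\big(\mathcal E+ne_1^2+T(n\bar\rho)^{2\beta'}\big).
\]
If $i\ge1$ and $4^i<n$, then $t_i=t_{i+1}$ and $B_{t,i}=0$. If $4^i\ge n$ and $i<I$, then $t_i$ and $t_{i+1}$ are fixed shifts of $t$. Thus
\[
\Big(\sum_t\E\|B_{t,i}\|^2\Big)^{1/2}\le\frac{C\kappa}{2^i\sqrt m}\Big(\sqrt{\mathcal E}+\sqrt T(4^i\bar\rho)^{\beta'}\Big).
\]
Since $\beta'\le2/5$, these bounds decrease geometrically in $i$. Their sum over $4^i\ge n$ is at most $C\kappa(mn)^{-1/2}(\sqrt{\mathcal E}+\sqrt T(n\bar\rho)^{\beta'})$. Finally, the last term of~\eqref{eq:B} has second moment at most $1/(m4^I)\le4/(mt)$, which sums to at most $C\log T/m$. Minkowski's inequality completes the proof.
\end{proof}

We insert~\eqref{eq:eta} into the proximal-gradient iteration used in~\cite{SF}, with step size $1/n$:
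\begin{equation}\label{eq:prox}
x_{t+1}=\argmin_x\Big\{h(x)+\langle\eta_t,x\rangle+\frac n2\|x-x_t\|^2\Big\}.
\end{equation}
The vector $\eta_t$ lies within $2\tau_0$ of the current sample gradient $\eta_t^0$, and the proximal map is nonexpansive. By induction all iterates have finite second moments, so $\mathcal E<\infty$. The next lemma follows from the usual one-step inequality; compare \cite[Lemma 2]{CDH}.

\begin{lemma}\label{lem:prox}
If $n\ge2\kappa$, the iteration~\eqref{eq:prox} satisfies
\[
\Res+\frac{\mathcal E}4\le\frac n2e_1^2+2n^2\sum_{t<T}\rho_t^{2\beta}+3\sum_{t=1}^T\E\Big[\|\zeta_t\|^2+\frac{\|\xi_t\|^2}n\Big].
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:prox}.\end{proof}

It remains to choose $K$ without knowing $\bar\rho$. Suppose that $J$ methods propose decisions $x_t^j\in\X$ before round $t$. After the samples arrive, compute $\ell_{t,j}=\widehat\PP_{t,0}[f(x_t^j,\cdot)]+h(x_t^j)$. Starting from the uniform probability vector $p_1$, set
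\begin{equation}\label{eq:agg}
p_{t+1}=\argmin_{p}\Big\{\frac m4\langle p,\ell_t\rangle+\mathcal D(p,p_t)\Big\},\qquad x_{t+1}=\sum_jp_{t+1,j}\,x_t^j .
\end{equation}
Here $p$ ranges over positive probability vectors, and $\mathcal D(p,p')=\sum_j\big(p_j/p'_j-1-\log(p_j/p'_j)\big)$.

\begin{lemma}\label{lem:agg}
Let method $j$ have tracking regret $R_j<\infty$. For every $j$ and every $\vartheta\in(0,1]$, the decisions~\eqref{eq:agg} satisfy
\[
\Res\le2R_j+2\vartheta\max_lR_l+\frac{8J}{m}\log\frac1\vartheta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:agg}.\end{proof}

The complete method is as follows. Let $n$ be the least power of four with $n\ge C_0\kappa^2$, where $C_0\ge4$ is a sufficiently large universal constant. Let $K_{\max}=\lceil(\log_8T)/(2\gamma)\rceil$. For each $K=0,\dots,K_{\max}$, run a copy of \eqref{eq:eta}--\eqref{eq:prox} from $x_1$. The copies share the samples, and each uses its own past iterates. Combine them by~\eqref{eq:agg}. The inputs are $f$, $h$, $T$ and the constants of Assumption~\ref{ass}. The following is our main result.

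\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass} with $\beta\ne1/3$, both $\Rtr$ and $\Res$ of this method are at most
\begin{equation}\label{eq:main}
C_\beta\,\frac{s^2}{\sigma}\left[T\Big(\frac{\bar\rho}{m}\Big)^{2/3}+\kappa^4\,T\bar\rho^{\,\min\{2\beta,1\}}+\frac{\log^2T}{m}\right]+C\kappa^2\Gamma .
\end{equation}
For $\beta=1/3$, the same bound holds with the first term multiplied by $\log^2(2/\bar\rho)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:regret}.\end{proof}

For $\beta>1/3$ the first term dominates the second as $\bar\rho\to0$, and it does not involve the condition number. For $\beta<1/3$ the second term dominates. The regret per round is then of the order of the squared change that a single round of drift can cause in the gradient.

Because $1/2>1/3$, no separate assumption on how the gradient depends on $w$ is needed when the loss itself is Lipschitz in $w$.

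\begin{corollary}\label{cor}
Suppose that $|f(x,w)-f(x,w')|\le L_0\|w-w'\|$ for all $x\in\R^{n_x}$. Then Assumption~\ref{ass}(a) implies (c) with $\beta=1/2$ and $L_w^2=8L_xL_0$. If (b), (d) and (e) also hold, both regrets are at most
\[
C\left[\frac{T^{1/3}}{\sigma}\Big(\frac{sL_xL_0W_T}{m}\Big)^{2/3}+\kappa^5L_0W_T+\frac{s^2\log^2T}{\sigma m}+\kappa^2\Gamma\right].
\]
\end{corollary}
\begin{proof}
The function $\phi=f(\cdot,w)-f(\cdot,w')$ has a $2L_x$-Lipschitz gradient. Therefore $\|\nabla\phi(x)\|^2\le4L_x(\phi(x)-\inf\phi)\le8L_xL_0\|w-w'\|$. Substitute $\bar\rho=8L_xL_0W_T/(s^2T)$ in~\eqref{eq:main}.
\end{proof}

In this setting the sup-norm variation of the objectives is at most $L_0W_T$, for which the rate of~\cite{BGZ} is $\sqrt{TW_T}$.

\begin{remark}
Lemma~\ref{lem:smooth} uses a Lipschitz extension, which may be hard to compute. If $\Xi=\R^{n_w}$, one can instead attach to each sample an independent $U$, uniform on the unit ball, and replace $g_r(x,w)$ by $g(x,w+rU)$. This is within $r^\beta$ of $g(x,w)$. Its mean over $U$ has derivative $(n_w/r)\,\E[(g(x,w+rS)-g(x,w))\langle S,v\rangle]$ in a unit direction $v$, where $S$ is uniform on the sphere. The mean is thus $\sqrt{n_w}\,r^{\beta-1}$-Lipschitz. The proofs go through with $M_t$ replaced by $\sqrt{n_w}M_t$, and with $\bar\rho$ replaced by $\sqrt{n_w}\bar\rho$ in the definition of admissibility. This costs a factor of at most $n_w^{1/3}$ in~\eqref{eq:main}.
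\end{remark}

We finish the section with lower bounds. Policies may be randomized, and they may know $T$, the drift budget and the constants of Assumption~\ref{ass}. Call a policy \emph{loss-only} if its only information about $f$ and the samples consists of the functions $x\mapsto f(x,w)$ for the observed samples $w$.

\begin{theorem}\label{thm:lower}
Fix $\beta\in(0,1]$, $\rho\in(0,1]$, $\sigma,s,L_w>0$ and $L_x\ge\sigma$. In each statement below, the problem has $h=0$, satisfies Assumption~\ref{ass}, and has $\bar\rho\le\rho$ and $\|x_t^*\|\le s/\sigma$.
\begin{itemize}
\item[(a)] For every policy there is a problem with $n_x=n_w=1$ on which
\[
\Rtr\ge\frac{s^2}{\sigma}\Big(cT\big[(\rho/m)^{2/3}+\rho^{\min\{2\beta,1\}}\big]-1\Big).
\]
\item[(b)] Let $\beta=1/3$, $m=1$ and $\rho\le1/8$. For every policy there is a problem with $n_x=n_w=\lfloor\log_8(1/\rho)\rfloor$ on which
\[
\Rtr\ge\frac{s^2}{\sigma}\Big(cT\rho^{2/3}\log^{1/3}(1/\rho)-1\Big).
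\]
\item[(c)] For every loss-only policy there is a problem with $n_x=1$ and $n_w=2$ on which
\[
\Rtr\ge\frac{s^2}{\sigma m}\Big(cT\rho^{2\beta/(2\beta+1)}-1\Big).
\]
\end{itemize}
For $m=1$, all three statements also hold for $\Res$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Part (a) matches the first term of~\eqref{eq:main} up to $C_\beta$, and the second up to $C_\beta\kappa^4$. This proves~\eqref{eq:rates}. Together with (b), it shows that a dimension-free bound of order $T^{1/3}W_T^{2/3}$ holds if and only if $\beta>1/3$. In (c), the exponent $2\beta/(2\beta+1)$ is strictly smaller than $\min\{2\beta,2/3\}$ whenever $\beta<1$. The problems used for (c) have compactly supported data and gradients that are also Lipschitz in $w$, with a large constant. The separation therefore already occurs among problems that satisfy the hypotheses of~\cite{SF}.

\section{Illustrative Example}
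The upper bounds remain valid, with the same proofs, when $\R^{n_x}$ is replaced by a separable Hilbert space. Consider regression with data $w=(w_1,w_2)$, where $w_1$ is the input and $w_2$ is a scalar output. Let $\phi$ be the feature map of the Laplace kernel, so that $\langle\phi(u),\phi(u')\rangle=e^{-\|u-u'\|}$. Let $H$ be the Huber function, whose derivative is the projection onto $[-1,1]$. Take
\[
f(x,w)=\frac\sigma2\|x\|^2+H\big(w_2-\langle x,\phi(w_1)\rangle\big),
\]
and let $h$ be the indicator of the ball $\|x\|\le x_{\max}$.

Since $\|\phi(u)\|=1$, parts (a), (b) and (d) of Assumption~\ref{ass} hold for all distributions with $L_x=\sigma+1$ and $s=2$. Also,
\[
\|\phi(u)-\phi(u')\|^2=2\big(1-e^{-\|u-u'\|}\big).
\]
At $x=0$ and $w_2=1$ the gradient is $-\phi(w_1)$. It is not Lipschitz in $w_1$, so the results of~\cite{SF} do not apply. On the other hand, with $d=\|w-w'\|$,
\[
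\|g(x,w)-g(x,w')\|\le\min\{2,d\}+x_{\max}\sqrt{2d}+\sqrt{2d}\le(x_{\max}+2)\sqrt{2d}.
\]
Thus (c) holds with $\beta=1/2$. If the distributions move by at most $\rho\le2/(x_{\max}+2)^2$ per round, then (e) holds too. Theorem~\ref{thm:regret} gives a long-run regret of $O(\rho^{2/3})$ per round, and hence a root-mean-square tracking error of $O(\rho^{1/3})$. Balancing the bias and variance bounds of a single window gives only $\rho^{1/2}$ and $\rho^{1/4}$.

\section{Conclusions and Future Work}
We determined the order of the minimax dynamic regret under Wasserstein variation for gradients that are $\beta$-H\"older in the data, for every $\beta\ne1/3$. The Lipschitz rate persists for all $\beta>1/3$. For $\beta<1$, the optimal rate cannot be attained from the sampled loss functions alone. Two gaps remain. At $\beta=1/3$ the power of the logarithm lies between $1/3$ and $2$, and we do not know the best dependence on $\kappa$ in the second term of~\eqref{eq:main}. It would also be useful to avoid storing past samples and to allow distributions that react to past decisions.

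\appendix

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
Let $\delta=\W(\PP_t,\PP_j)^\beta$. By~\eqref{eq:holder}, the function $\Phi_t-\Phi_j=F_t-F_j$ is $\delta$-Lipschitz on the convex set $\X$. Strong convexity gives
\[
\|x_t^*-x_j^*\|^2\le[\Phi_t(x_j^*)-\Phi_t(x_t^*)]+[\Phi_j(x_t^*)-\Phi_j(x_j^*)]\le\delta\|x_t^*-x_j^*\|,
\]
which proves the first claim. Now take $j=t+1$ and $x\in\X$. Put $G=\Phi_t(x)-\Phi_t(x_t^*)$ and $d=\|x_{t+1}^*-x_t^*\|$. Since $\|x-x_t^*\|\le\sqrt{2G}$,
\[
\Phi_{t+1}(x)-\Phi_{t+1}(x_{t+1}^*)\le G-\frac{d^2}2+\delta\big(\sqrt{2G}+d\big)\le2G+\delta^2 .
\]
Apply this with $x=x_{t+1}$, sum over $t<T$, and add the first round.

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Kirszbraun's theorem~\cite{Kir} states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. Let $\mathcal N$ be a maximal subset of $\Xi$ whose points are at least $r$ apart. Let $(v_l)$ be a dense sequence in $\X$. By Assumption~\ref{ass}(c), $g(v_l,\cdot)$ is $r^{\beta-1}$-Lipschitz on $\mathcal N$. Let $G_l$ be an extension of this restriction with the same constant. Every $w\in\Xi$ is within $r$ of a point of $\mathcal N$, so
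\[
\|G_l(w)-g(v_l,w)\|\le r^{\beta-1}r+r^\beta=2r^\beta .
\]
Define $g_r(x,\cdot)=G_l$, where $l$ is the first index with $\kappa\|x-v_l\|\le r^\beta$. This function is measurable, and Assumption~\ref{ass}(a) gives the stated error.

\section{Proof of Lemma~\ref{lem:prox}}\label{app:prox}
Write $\epsilon_t=\xi_t+\zeta_t$ and $d=\|x_{t+1}-x_t\|$. The objective in~\eqref{eq:prox} is $n$-strongly convex, so
\[
h(x_{t+1})-h(x_t^*)+\langle\eta_t,x_{t+1}-x_t^*\rangle\le\frac n2(e_t^2-\bar e_t^2-d^2).
\]
Smoothness and strong convexity of $F_t$ give
\[
F_t(x_{t+1})-F_t(x_t^*)\le\langle\nabla F_t(x_t),x_{t+1}-x_t^*\rangle+\frac\kappa2d^2-\frac12e_t^2 .
\]
Add these inequalities, and use $\kappa\le n/2$ and $\|\epsilon_t\|d-nd^2/4\le\|\epsilon_t\|^2/n$. The result is
\[
\Phi_t(x_{t+1})-\Phi_t(x_t^*)\le\frac n2(e_t^2-\bar e_t^2)-\frac12e_t^2+\langle\epsilon_t,x_t^*-x_t\rangle+\frac{\|\epsilon_t\|^2}n .
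\]
The inner product with $\xi_t$ has mean zero. For $t\ge2$, Lemma~\ref{lem:drift} gives $e_t^2-\bar e_{t-1}^2\le2e_t(e_t-\bar e_{t-1})\le2e_t\rho_{t-1}^\beta$. Setting $\rho_0=0$ and summing,
\[
\Res\le\frac n2e_1^2+\sum_t\E\Big[e_t\big(n\rho_{t-1}^\beta+\|\zeta_t\|\big)-\frac12e_t^2+\frac2n\big(\|\xi_t\|^2+\|\zeta_t\|^2\big)\Big].
\]
The claim follows from $e(a+b)\le e^2/4+2a^2+2b^2$ and $n\ge2$.

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
Put $\lambda=m/4$. Adding a common constant to the coordinates of $\ell_t$ does not change the update. After subtracting the sample loss at $x_t^*$, we may write $\ell_t=\bar\ell_t+\chi_t$, where
\[
\bar\ell_{t,j}=\Phi_t(x_t^j)-\Phi_t(x_t^*),\qquad
\chi_{t,j}=\int_0^1\big\langle(\widehat\PP_{t,0}-\PP_t)[g(x_t^*+v(x_t^j-x_t^*),\cdot)],\,x_t^j-x_t^*\big\rangle\,\mathrm dv .
\]
Given the past, $\chi_{t,j}$ is centered. By Assumption~\ref{ass}(b),(d), its conditional second moment is at most $\|x_t^j-x_t^*\|^2/m\le2\bar\ell_{t,j}/m$.

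Let $\tilde p_t$ be the minimizer in~\eqref{eq:agg} with $\bar\ell_t$ in place of $\ell_t$. It is determined by the past. Define
\[
Z_t=\langle p_{t+1},\bar\ell_t\rangle+\mathcal D(p_{t+1},p_t)/\lambda,\qquad X_t=\langle\tilde p_t-p_{t+1},\chi_t\rangle .
\]
Convexity of $\Phi_t$ gives $\Res\le\sum_t\E Z_t$. Minimality of $\tilde p_t$ and $\mathcal D\ge0$ give $\langle\tilde p_t,\bar\ell_t\rangle\le Z_t$.

The optimality condition for~\eqref{eq:agg} says that $1/p_{t+1,j}-1/p_{t,j}-\lambda\ell_{t,j}$ does not depend on $j$. Subtracting the corresponding condition for $\tilde p_t$ shows that
\[
\lambda X_t=\sum_j\frac{(\tilde p_{t,j}-p_{t+1,j})^2}{\tilde p_{t,j}\,p_{t+1,j}} .
\]
By Cauchy--Schwarz, $X_t^2\le\lambda X_t\sum_j\tilde p_{t,j}p_{t+1,j}\chi_{t,j}^2$. Hence $0\le X_t\le\lambda\sum_j\tilde p_{t,j}\chi_{t,j}^2$. It follows that $X_t$ is integrable and
\[
\E X_t\le\tfrac12\E\langle\tilde p_t,\bar\ell_t\rangle\le\tfrac12\E Z_t .
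\]
For every positive probability vector $u$, the optimality condition also gives
\[
\lambda\langle p_{t+1}-u,\ell_t\rangle=\mathcal D(u,p_t)-\mathcal D(u,p_{t+1})-\mathcal D(p_{t+1},p_t).
\]
Summing over $t$ yields
\[
\sum_tZ_t\le\sum_t\big[\langle u,\bar\ell_t\rangle+\langle u-\tilde p_t,\chi_t\rangle+X_t\big]+\mathcal D(u,p_1)/\lambda .
\]
The right side is integrable, and its middle terms have mean zero. Therefore $\sum_t\E Z_t\le2\sum_lu_lR_l+2\mathcal D(u,p_1)/\lambda$. Let $u$ be $\vartheta p_1$ plus mass $1-\vartheta$ on coordinate $j$. Then $\mathcal D(u,p_1)=-\sum_l\log(Ju_l)\le J\log(1/\vartheta)$, which proves the lemma.

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Consider the copy with parameter $K$, and substitute Theorem~\ref{thm:grad} into Lemma~\ref{lem:prox}. The coefficient of $\mathcal E$ on the right is at most $C\kappa^2/n$. We fix $C_0$ so that this is at most $1/4$. Since $\mathcal E$ is finite, it can be cancelled, and
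\[
\Res\le C\Big[\Delta_K+\frac{\log T}m+\kappa^2e_1^2+\kappa^4\sum_{t<T}\rho_t^{2\beta}+\frac Tm(n\bar\rho)^{2\beta'}\Big].
\]
We have $e_1^2\le2\Gamma$. Since $\rho_t\le1$, concavity gives $\sum_t\rho_t^{2\beta}\le T\bar\rho^{\min\{2\beta,1\}}$. If $\beta\le2/5$, the last term in the bracket is at most $nT\bar\rho^{2\beta}$. If $\beta>2/5$, we use
\[
(n\bar\rho)^{4/5}=(\bar\rho^{2/3})^{3/5}(n^2\bar\rho)^{2/5}\le\bar\rho^{2/3}+n^2\bar\rho^{\min\{2\beta,1\}} .
\]
By Lemma~\ref{lem:drift}, the tracking regret $R_K$ of this copy therefore satisfies
\begin{equation}\label{eq:copy}
R_K\le C(\Delta_K+Y),\qquad Y=T(\bar\rho/m)^{2/3}+\kappa^4T\bar\rho^{\min\{2\beta,1\}}+\frac{\log T}m+\kappa^2\Gamma .
\end{equation}

Let $K_*$ be the largest admissible $K\le K_{\max}$, and let $A_*$ be the corresponding value of $A$. If $K_*<K_{\max}$, then $8^{-K_*}<8\sqrt m\,\bar\rho$. Otherwise $8^{-2\gamma K_*}\le1/T$. In either case,
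\[
\Delta_{K_*}\le CA_*^2\Big[\frac1m+\frac Tm(\sqrt m\,\bar\rho)^{2\gamma}\Big].
\]
The last term in the bracket equals $T(\bar\rho/m)^{2/3}$ if $\beta\ge1/3$, and it is at most $T\bar\rho^{2\beta}$ if $\beta<1/3$. For $\beta\ne1/3$ we have $A_*\le C_\beta$. For $\beta=1/3$ we have $A_*=1+K_*\le C\min\{\log T,\log(2/\bar\rho)\}$.

Every copy satisfies $\Delta_K\le1/(m\vartheta)$, where $1/\vartheta=T(1+K_{\max})^2\,8^{K_{\max}/4}$. Both $J=K_{\max}+1$ and $\log(1/\vartheta)$ are at most $C_\beta\log T$. By Lemma~\ref{lem:agg} and~\eqref{eq:copy}, the combined decisions satisfy
\[
\Res\le C(\Delta_{K_*}+Y)+C_\beta\frac{\log^2T}{m}.
\]
Lemma~\ref{lem:drift} gives a bound of the same form for $\Rtr$. Restoring the units yields~\eqref{eq:main}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
All the problems have $f(x,w)=\frac12\|x\|^2-\langle x,\varphi(w)\rangle$. The function $\varphi$ will be $\beta$-H\"older with constant one, and its range will have diameter at most one and lie in the unit ball. Parts (a)--(d) of Assumption~\ref{ass} then hold. The minimizer is $x_t^*=\PP_t[\varphi]$, and the excess cost of $x$ is $\frac12\|x-x_t^*\|^2$.

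\emph{A common bound.} Take $n_x=1$. Divide time into blocks of $2q$ rounds, numbered $j=0,\dots,2q-1$ within each block, and put $\Lambda_j=\min\{j,2q-j\}/q$. Give each block an independent uniform sign $\varsigma$. Suppose that $x_t^*=\mu+\varsigma a\Lambda_j$ for constants $\mu$ and $a$. Suppose also that, for $j\le q$ and for fixed values of the other signs, the two laws of the information available for the decision are within total variation distance $1/2$. The inequality $(y-v)^2+(y+v)^2\ge2v^2$ then shows that the expected excess cost at position $j$ is at least $a^2\Lambda_j^2/4$. Summing over $j\le q$,
\begin{equation}\label{eq:block}
\text{each complete block contributes expected regret at least }qa^2/12 .
\end{equation}
Some deterministic choice of signs gives at least the average regret.

To check the total variation condition, we use the squared Hellinger distance $\mathsf H^2=\int(\sqrt{\mathrm d\PP}-\sqrt{\mathrm d\mathbb Q})^2$. It is subadditive over products, and total variation is at most $\mathsf H$~\cite{Tsy}. So it suffices that the values of $\mathsf H^2$ for the observed samples sum to at most $1/4$. At positions $j\le q$, the number of observed samples whose law depends on $\varsigma$ is at most $m(q-1)$ for tracking, and at most $mq$ for estimation.

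\emph{Part (a).} Let $\Xi=[0,1]$ and $\varphi(w)=w^\beta$. Let $\PP_t$ put mass $\frac12+\varsigma\epsilon\Lambda_j$ at a point $r\in(0,1]$, and the rest at $0$. Then $a=r^\beta\epsilon$ and $\rho_t\le r\epsilon/q$. Each sample has $\mathsf H^2\le2(1-\sqrt{1-4\epsilon^2})\le8\epsilon^2$. Each of the following choices meets the total variation condition for tracking, and also for estimation if $m=1$.
\begin{itemize}
\item Take $q=1$, $\epsilon=1/6$ and $r=\rho$. By~\eqref{eq:block} the regret is at least $\lfloor T/2\rfloor\rho^{2\beta}/432$.
\item Take $q=1$, $\epsilon=1/6$ and $r=1$ in the first $\lfloor T\rho/2\rfloor$ blocks, and keep both masses at $1/2$ afterwards. Then $\bar\rho\le\rho$, and the regret is at least $\lfloor T\rho/2\rfloor/432$.
\item If $\sqrt m\rho\le1$, take $r=1$, $q=\lceil(\sqrt m\rho)^{-2/3}\rceil$ and $\epsilon=1/(6\sqrt{mq})$. Then $\rho_t\le\rho$. The regret is at least $\lfloor T/(2q)\rfloor/(432m)$, and $1/(mq)\ge\frac12(\rho/m)^{2/3}$.
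\end{itemize}
If $\sqrt m\rho>1$, then $(\rho/m)^{2/3}\le\rho$, so the third choice is not needed. The largest of these bounds gives (a).

\emph{Part (b).} Let $d=\lfloor\log_8(1/\rho)\rfloor$ and $r_l=8^{-l}$ for $1\le l\le d$. Take $\Xi=\prod_l\{0,r_l\}$ and $\varphi(w)=\frac12(w_l^{1/3})_{l\le d}$. If $w$ and $w'$ first differ in coordinate $l$, then
\[
\|\varphi(w)-\varphi(w')\|\le2^{-l}\le\|w-w'\|^{1/3}.
\]
Use the construction of part (a) independently in each coordinate, with $r=r_l$, $q_l=\lceil(dr_l/\rho)^{2/3}\rceil$ and $\epsilon_l=1/(6\sqrt{q_l})$. Coupling the coordinates separately gives $\rho_t\le\sum_lr_l\epsilon_l/q_l\le\rho$. The excess cost is a sum over coordinates, and coordinate $l$ has $a=\frac12r_l^{1/3}\epsilon_l$. Since $r_l\ge\rho$, we have $q_l\le2(dr_l/\rho)^{2/3}$. By~\eqref{eq:block}, coordinate $l$ contributes at least
\[
\Big\lfloor\frac T{2q_l}\Big\rfloor\frac{r_l^{2/3}}{1728}\ge cT(\rho/d)^{2/3}-4^{-l}.
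\]
Summing over $l$ proves (b).

\emph{Part (c).} In this part the signs are placed in the loss. Let
\[
q=\lfloor\rho^{-2\beta/(2\beta+1)}\rfloor,\qquad r=q\rho,\qquad a=\frac{r^\beta}{40\sqrt m},
\]
so that $1/8\le qr^{2\beta}\le1$. Define $G((t-1)\rho)=\varsigma a\Lambda_j$ when round $t$ is at position $j$ of a block with sign $\varsigma$, and interpolate linearly. Then
\[
|G(u)-G(u')|\le\min\{2a,\ a|u-u'|/r\}\le\tfrac12|u-u'|^\beta .
\]
On $\Xi=[0,(T-1)\rho]\times[-\frac12,\frac12]$, let $\varphi(u,y)=G(u)+y/2$. This function has the required properties, and it is also Lipschitz. Under $\PP_t$, let $u=(t-1)\rho$, and let $y$ have density $p(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. Then $\rho_t=\rho$ and $x_t^*=\varsigma a\Lambda_j$.

A loss-only policy learns from each sample only the number $\varphi(w)=x_t^*+y/2$. Changing the sign shifts $2\varphi(w)$ by at most $4a$. The function $\sqrt p$, extended by zero, is absolutely continuous with $\int((\sqrt p)')^2=\pi^2$. Hence each observation has $\mathsf H^2\le16\pi^2a^2$. The total over $mq$ samples is at most $\pi^2qr^{2\beta}/100<1/4$. By~\eqref{eq:block}, the regret is at least $(c/m)\lfloor T/(2q)\rfloor$, which proves (c).

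\end{document}
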